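# Exact Rates for Coefficient Regularization with Indefinite Kernels and Non-Identical Unbounded Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study coefficient-based least squares regression with an indefinite kernel. The samples are independent, the outputs have only a second moment, and the average sampling marginal lies within distance $\Delta$ of the target marginal in the dual of a Hölder space. We determine the worst-case mean square error, up to constant factors, as a function of the sample size, the regularization parameter and $\Delta$. We find the minimax rate for every regularity exponent $r\ge1/2$ and show that learning can be impossible for $r<1/2$. A projection step attains the minimax rate without knowledge of $\Delta$. Adapting to $r$ as well is impossible, and we determine the loss.

**Keywords:** Indefinite Kernel; Coefficient Regularization; Non-Identical Sampling; Unbounded Hypothesis; Minimax Rates; Adaptation

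## 1. Introduction

This paper determines how much accuracy coefficient-based regression loses when the sampling distributions differ from the one in which the error is measured.

Let $(X,d)$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We observe independent pairs $(x_t,y_t)$, $t=1,\dots,T$, where $x_t\sim\rho_X^{(t)}$ and $y_t\sim\rho(\cdot|x_t)$. Given a kernel $K$, which need not be symmetric or positive semi-definite, put $f_\alpha=\sum_t\alpha_tK(\cdot,x_t)$. The algorithm returns $f_{\alpha_z}$, where
$$\alpha_z=\arg\min_{\alpha\in\mathbb R^T}\Big\{\frac1T\sum_{t=1}^T(f_\alpha(x_t)-y_t)^2+\lambda T\sum_{t=1}^T\alpha_t^2\Big\}.\tag{1.1}$$
As in iterated Tikhonov regularization [14], one may apply (1.1) again to the residuals and add the result. We write $f_{z,\lambda}$ for the output after $m$ steps. Thus $m=1$ is (1.1) itself.

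Capacity independent bounds for (1.1) go back to Sun and Wu [3] and Wu [4]. For i.i.d. samples, Guo and Shi [6] obtained the optimal rates known from kernel ridge regression [8]; see also [7]. They impose a condition on the singular functions which forces the integral operator of $K$ to be of trace class. Optimal rates are also known for random features [9, 10], where the features are independent of the data.

Marginals converging in the dual of a Hölder space were considered by Smale and Zhou [11] and Hu and Zhou [12]. They may be singular with respect to $\rho_X$, so results based on likelihood ratios, such as [13], do not apply. In this setting, Sun and Guo [5] studied (1.1) with Mercer kernels. The closest works are those of Cai [2] and of Chang and Luo [1], on indefinite kernels and unbounded outputs. For exponentially convergent marginals, regularity $1/2<r\le3/2$ and $\lambda=T^{-\theta}$ with $0<\theta<1/3$, Theorem 5 of [1] gives
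$$E\|f_{z,\lambda}-f_\rho\|_\rho=O\big(T^{-\min\{1/2-3\theta/2,\ (r-1/2)\theta\}}\big).\tag{1.2}$$

We replace (1.2) by a two-sided estimate that allows any speed of convergence of the marginals. We then determine what arbitrary estimators can achieve, with and without knowledge of that speed.

## 2. Assumption and Main Results

Fix $0<s\le1$. Let $\|f\|_{C^s}=\|f\|_\infty+\sup_{x\ne x'}|f(x)-f(x')|/d(x,x')^s$. This norm is submultiplicative.

**Definition 1.** Let $\mu=\frac1T\sum_t\rho_X^{(t)}$. The sample has *drift at most* $\Delta\in[0,1]$ if
$$\Big|\int f\,d(\mu-\rho_X)\Big|\le\Delta\|f\|_{C^s}\qquad\text{for all }f\in C^s(X).\tag{2.1}$$

Exponential convergence of $\rho_X^{(t)}$ in $(C^s)^*$ gives $\Delta=O(1/T)$. We write $\|\cdot\|_\rho$ and $\|\cdot\|_\mu$ for the norms of $L^2(\rho_X)$ and $L^2(\mu)$. On $L^2(\rho_X)$ define $L_Kh=\int K(\cdot,u)h(u)\,d\rho_X(u)$. The operator $L=L_KL_K^*$ has kernel $\tilde K(x,x')=\int K(x,u)K(x',u)\,d\rho_X(u)$.

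**Kernel condition.** $K$ is $s$-Hölder in each variable, uniformly in the other, with constant $|K|_s$. Moreover $\|K\|_\infty+|K|_s\le\kappa$, where $\kappa\ge1$.

**Regularity condition.** For some $r\ge1/2$ and every $x\in X$,
$$f_\rho(x)=\int K(x,u)h(u)\,d\rho_X(u),\qquad h=(L_K^*L_K)^{r-1/2}g,\quad\|g\|_\rho\le R.\tag{2.2}$$
This is the usual condition $\|L^{-r}f_\rho\|_\rho\le R$, with $f_\rho$ taken in its version in the RKHS of $\tilde K$. We put $\bar r=\min\{r,1\}$.

For the outputs we assume one of the following.

**(U) Unbounded hypothesis.** $\int\operatorname{Var}(y|x)\,d\mu(x)\le M^2$. In this case we set $\gamma=1$.

**(C) Capacity hypothesis.** $\operatorname{Var}(y|x)\le M^2$ for all $x$. Also, for some $0<\gamma\le1$, we have $\mathcal N(\lambda):=\operatorname{tr}L(L+\lambda)^{-1}\le C_0\lambda^{-\gamma}$ on $(0,1]$.

**Remark 2.** The kernel condition, (2.2) and (U) are all used in the proof of (1.2). Its constant contains the Hölder seminorm of $K$, it approximates $f_\rho$ in the RKHS norm, and it uses $\frac1T\sum_tEy_t^2\le M^2$. A moment bound under $\rho$ alone, as in the statement in [1], is not enough. Take $X=[0,1]$, $K\equiv1$, $\rho_X=\delta_0$ and $\rho_X^{(t)}=\delta_{2^{-t}}$. Let $y=0$ at $x=0$, and $y=\pm1/x$ with equal probabilities elsewhere. Then (1.1) has expected error at least $2^T/((1+\lambda)T)$.

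Let $\mathcal P(r,\Delta)$ be the class of all problems (space, kernel and distributions) satisfying these conditions, with either (U) or (C) fixed. Constants in $\lesssim$ and $\asymp$ depend only on $\kappa,R,M,C_0,m$ and the exponents. Upper bounds hold for all values of these parameters. Lower bounds are stated for $\kappa=C_0=3$ and $R=M=1$.

**Theorem 3.** For all $r\ge1/2$, $m\ge1$, $1/T\le\lambda\le1$ and $0\le\Delta\le1$,
$$\sup_{\mathcal P(r,\Delta)}E\|f_{z,\lambda}-f_\rho\|_\rho^2\asymp\Big(1+\frac\Delta\lambda\Big)\big(\lambda^{2\min\{r,m\}}+\Delta^{2\bar r}\big)+V,\tag{2.3}$$
where
$$V=\frac{1+\Delta/\lambda}{\lambda T}\ \text{ under (U)},\qquad V=\frac{\lambda^{-\gamma}+\Delta/\lambda}{T}\ \text{ under (C)}.$$

In the next theorem, estimators may use $X$, $K$ and the parameters of the class, but not $\rho_X$.

**Theorem 4.** For every $r\ge1/2$,
$$\inf_{\hat f}\sup_{\mathcal P(r,\Delta)}E\|\hat f-f_\rho\|_\rho^2\asymp T^{-2r/(2r+\gamma)}+\Delta^{2\bar r}.\tag{2.4}$$
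This order is attained by $f_{z,\lambda}$ with $m\ge r$ and $\lambda=\max\{T^{-1/(2r+\gamma)},\Delta\}$.

**Remark 5.** In the setting of (1.2), Theorem 3 gives for the unchanged algorithm (1.1)
$$E\|f_{z,\lambda}-f_\rho\|_\rho=O\big(T^{-\min\{(1-\theta)/2,\ \bar r\theta\}}\big),\qquad0<\theta<1.$$
The best exponent rises from $(2r-1)/(4r+4)$ to $\bar r/(2\bar r+1)$. At $r=1$ it rises from $1/8$ to $1/3$.

If only $\|\rho_X^{(t)}-\rho_X\|_{(C^s)^*}=O(t^{-\beta})$, the minimax root mean square error has order $T^{-\min\{r/(2r+\gamma),\,\beta\bar r\}}$. The lower bound transfers because our examples for Theorem 4 have $\rho_X^{(t)}=\mu$ for all $t\le T$.

The restriction $r\ge1/2$ is necessary.

**Theorem 6.** There are a compact set $X\subset\mathbb R$, a Lipschitz kernel, exponentially convergent marginals $\rho_X^{(t)}\ll\rho_X$, and two bounded regression functions with the following property. Both functions lie in the range of $L^r$ for every $0<r<1/2$. Yet for every $T$, every estimator has mean square error at least $1/2$ for one of them.

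The drift cannot be observed, and ignoring it is costly. For $r=1$, the i.i.d. choice $\lambda=T^{-1/3}$ is not uniformly consistent when $\Delta\ge T^{-1/9}$, by (2.3). We now remove the need to know $\Delta$.

Give $\mathbb R^T$ the norm $\|b\|_T=|b|/\sqrt T$, where $|\cdot|$ is Euclidean. Define
$$Sf=(f(x_t))_t,\qquad Ab=\frac1T\sum_tb_tK(\cdot,x_t),\qquad G=SA,$$
$$H=G^*G+\lambda,\qquad\|b\|_\lambda^2=\|Gb\|_T^2+\lambda\|b\|_T^2.$$
Substituting $a=T\alpha$ in (1.1) gives
$$f_{z,\lambda}=Aa,\qquad a=\varphi(G^*G)G^*\mathbf y,\qquad\varphi(t)=\sum_{l=1}^m\frac{\lambda^{l-1}}{(\lambda+t)^l}.$$
Take $m\ge r$, $\lambda=T^{-1/(2r+\gamma)}$ and $B=6\kappa^{2m}R$. Project $a$ onto an empirical version of (2.2):
$$\hat a=\arg\min\big\{\|b-a\|_\lambda:\ \|H^{1/2-\bar r}b\|_T\le B\big\},\qquad\hat f_z=A\hat a.\tag{2.5}$$

**Theorem 7.** (i) For every $r\ge1/2$, the estimator $\hat f_z$ attains the order (2.4) simultaneously for all $\Delta\in[0,1]$.

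(ii) Assume (U). Let $1/2<r<r'\le1$ and $\Delta=T^{-\beta}$, where $0<\beta r'<r/(2r+1)$. Every estimator $\hat f$ with property (i) for the exponent $r$ satisfies, for large $T$,
$$\sup_{\mathcal P(r',\Delta)}E\|\hat f-f_\rho\|_\rho^2\gtrsim\Delta^{2r'}\cdot\Delta^{1-r'/r}.$$
The estimator $\hat f_z$ attains this order.

The minimax risk in (ii) has order $\Delta^{2r'}$. So the price of not knowing the regularity is exactly the polynomial factor $\Delta^{1-r'/r}$.

## 3. Error Analysis

Write $[\![Z]\!]=(EZ^2)^{1/2}$ and $\tau=\max\{\lambda,\Delta\}$. By scaling, take $R=1$. For the upper bounds we may assume $r\le m$, because for $r>m$ condition (2.2) holds with exponent $m$ and radius $\kappa^{2(r-m)}$.

### 3.1 Regularization Error Estimation

Let $F$ take values in a Hilbert space. The function $\|F(\cdot)\|^2$ has $C^s$ norm at most $\|F\|_{C^s}^2$, so
$$\Big|\int\|F\|^2d(\mu-\rho_X)\Big|\le\Delta\|F\|_{C^s}^2.\tag{3.1}$$
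For any probability measure $\pi$ we have $\|\int K(\cdot,u)v(u)\,d\pi(u)\|_{C^s}\le\kappa\|v\|_{L^2(\pi)}$, and likewise for the transposed kernel. In particular,
$$\|Ab\|_\rho^2\le\|Ab\|_\mu^2+\kappa^2\Delta\|b\|_T^2.\tag{3.2}$$

Take a singular system $L_K\psi_j=\sigma_j\phi_j$, $L_K^*\phi_j=\sigma_j\psi_j$, with $0<\sigma_j\le\kappa$. These integral identities define $\phi_j$ and $\psi_j$ at every point. For $l\ge0$ put
$$h_l=\sum_{\sigma_j^2>\tau}\sigma_j^{2r-l}\langle g,\psi_j\rangle_\rho\begin{cases}\phi_j,&l\text{ even},\\ \psi_j,&l\text{ odd}.\end{cases}$$
Let $K_l$ be $K$ for even $l$ and its transpose for odd $l$. Then $h_l(x)=\int K_l(x,u)h_{l+1}(u)\,d\rho_X(u)$ for every $x$.

**Proposition 8.** We have
$$\|h_l\|_\rho+\|h_l\|_\mu\lesssim1+\tau^{r-l/2},\qquad\|f_\rho-h_0\|_\rho+\|f_\rho-h_0\|_\mu\lesssim\tau^r.$$

*Proof.* The bounds in $\|\cdot\|_\rho$ follow from the singular expansion, as does $\|h-h_1\|_\rho\le\tau^{r-1/2}$. Moreover $\|h_l\|_{C^s}\le\kappa\|h_{l+1}\|_\rho$ and $\|f_\rho-h_0\|_{C^s}\le\kappa\|h-h_1\|_\rho$. Apply (3.1) and $\Delta\le\tau\le1$. ∎

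### 3.2 Estimate for the Measure Error

Replacing $\rho_X$ by the empirical measure in the identity for $h_l$ produces the error
$$e_l(x)=h_l(x)-\frac1T\sum_tK_l(x,x_t)h_{l+1}(x_t).$$

**Proposition 9.** For $l\ge0$,
$$\lambda^{l/2}\Big(\sup_x[\![e_l(x)]\!]+[\![\|Se_l\|_T]\!]\Big)\lesssim\Delta^{\bar r}+T^{-1/2}.$$

*Proof.* For fixed $x$, (2.1) and independence give
$$|Ee_l(x)|\le\kappa^2\Delta\|h_{l+2}\|_\rho,\qquad\operatorname{Var}e_l(x)\le\kappa^2\|h_{l+1}\|_\mu^2/T.$$
To treat $e_l(x_i)$, replace $x_i$ in the sum defining $e_l$ by an independent copy $x_i'$. The new function has the law of $e_l$ and is independent of $x_i$. It differs from $e_l$ by at most $\kappa(|h_{l+1}(x_i)|+|h_{l+1}(x_i')|)/T$. Averaging the squares over $i$ gives
$$[\![\|Se_l\|_T]\!]\le\sup_x[\![e_l(x)]\!]+2\kappa\|h_{l+1}\|_\mu/T.$$
By Proposition 8 and $\lambda\le\tau$, the quantity in the statement is $\lesssim\Delta(1+\tau^{r-1})+T^{-1/2}$. Finally, $\Delta(1+\tau^{r-1})\le2\Delta^{\bar r}$. ∎

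The drift also affects the capacity.

**Lemma 10.** For $\lambda\ge1/T$, the quantity $\hat N=\operatorname{tr}(G^*GH^{-1})$ satisfies $E\hat N\lesssim1+\mathcal N(\lambda)+\Delta/\lambda$.

*Proof.* Let $n=\#\{j:\sigma_j^2>\lambda\}$. Let $D(\pi,\pi')$ be the squared distance in $L^2(\pi\otimes\pi')$ from $K$ to the kernels of rank at most $n$. Then $n+D(\rho_X,\rho_X)/\lambda\le2\mathcal N(\lambda)$. Also
$$D(\pi,\pi')=\min_P\int\|(I-P)K(x,\cdot)\|^2_{L^2(\pi')}\,d\pi(x),$$
where $P$ runs over orthogonal projections of rank at most $n$. By (3.1), changing $\pi$ from $\rho_X$ to $\mu$ costs at most $\kappa^2\Delta$. By transposition, the same holds for $\pi'$. Hence $D(\mu,\mu)\le D(\rho_X,\rho_X)+2\kappa^2\Delta$.

Choose at most $n$ orthonormal functions $\chi_j\in L^2(\mu)$ such that $K'(x,u)=\sum_j\langle K(x,\cdot),\chi_j\rangle_\mu\chi_j(u)$ attains $D(\mu,\mu)$. Bessel's inequality gives $K'(x,x)^2\le\kappa^2\sum_j\chi_j(x)^2$. Put $G_n=(K'(x_i,x_j)/T)_{i,j}$. Treating off-diagonal and diagonal entries separately gives, in Frobenius norm,
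$$E\|G-G_n\|_F^2\le D(\mu,\mu)+2\kappa^2(1+n)/T.$$
Since $G_n$ has rank at most $n$, we have $\hat N\le n+\|G-G_n\|_F^2/\lambda$. The claim follows. ∎

### 3.3 Sample Error Estimation

Assume $1/T\le\lambda\le1$. We will use
$$\varphi(t)\le\frac m{\lambda+t},\qquad1-t\varphi(t)=\omega(t):=\Big(\frac\lambda{\lambda+t}\Big)^m.\tag{3.3}$$
The next lemma is a leave-one-out argument in the spirit of [15, 16]. Here each $x_i$ is both a design point and a center. We remove both roles at once by writing the algorithm as a skew-symmetric system.

**Lemma 11.** Let $a=\varphi(G^*G)G^*\mathbf y$, where the pairs $(x_t,y_t)$ are independent. Put $Q=\min_b\{\|Gb-\mathbf y\|_T^2+\lambda\|b\|_T^2\}$. For every fixed bounded measurable $f$,
$$[\![\|Aa-f\|_\mu]\!]\le[\![\|S(Aa-f)\|_T]\!]+\frac{2m(m+1)\kappa^2}{\lambda T}[\![\sqrt Q]\!].$$

*Proof.* Let $u_0=\mathbf y$. Let $b_l$ be the coefficient vector added at step $l$, and $u_l=u_{l-1}-Gb_l$ the residual. The normal equation is $G^*u_l=\lambda b_l$. Thus $\xi_l=(u_l,\sqrt\lambda\,b_l)$ solves
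$$(I+J)\xi_l=(u_{l-1},0),\qquad J=\lambda^{-1/2}\begin{pmatrix}0&G\\-G^*&0\end{pmatrix}.$$
Since $J$ is skew-symmetric, $\|(I+J)^{-1}\|\le1$. Hence $|\xi_l|^2\le|\xi_1|^2=TQ$.

Let $\xi_{l,i}\in\mathbb R^2$ consist of the two coordinates with index $i$, and let $\xi_{l,-i}$ consist of the others. Delete the corresponding two rows and columns of $J$, and run the recursion from $(y_t)_{t\ne i}$. This gives vectors $\xi_l^i=(u_l^i,\sqrt\lambda\,b_l^i)$ and a function
$$f^i=\frac1T\sum_l\sum_{t\ne i}b^i_{l,t}K(\cdot,x_t),$$
which is independent of $(x_i,y_i)$.

The reduced matrix is still skew-symmetric. The block of $J$ coupling index $i$ to the others has norm at most $\kappa/\sqrt{\lambda T}$. Therefore $\delta_l=|\xi_{l,-i}-\xi_l^i|$ satisfies $\delta_l\le\delta_{l-1}+\kappa|\xi_{l,i}|/\sqrt{\lambda T}$, with $\delta_0=0$. Consequently,
$$\|Aa-f^i\|_\infty\le\sum_l\Big(\frac{\kappa|\xi_{l,i}|}{T\sqrt\lambda}+\frac{\kappa\delta_l}{\sqrt{\lambda T}}\Big)\le\frac{(m+1)\kappa^2}{\lambda T}\sum_l|\xi_{l,i}|.$$
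The root mean square of the right side over $i$ is at most $m(m+1)\kappa^2\sqrt Q/(\lambda T)$.

For an independent copy $x_i'$ of $x_i$, the variables $(f^i-f)(x_i')$ and $(f^i-f)(x_i)$ have the same law. Two applications of the triangle inequality for the norm $(\frac1T\sum_iEZ_i^2)^{1/2}$ finish the proof. ∎

Split $a=a^\circ+a^\epsilon$ according to $\mathbf y=Sf_\rho+\epsilon$. Put $a_0=Sh_1$ and $\zeta=\lambda^r+\Delta^{\bar r}+T^{-1/2}$. Since $f_\rho-Aa_0=(f_\rho-h_0)+e_0$, Propositions 8 and 9 give
$$[\![\|f_\rho-Aa_0\|_\rho]\!]+[\![\|f_\rho-Aa_0\|_\mu]\!]+[\![\|S(f_\rho-Aa_0)\|_T]\!]\lesssim\zeta.\tag{3.4}$$

**Proposition 12.** We have $E\|a^\circ-a_0\|_\lambda^2\lesssim\zeta^2$ and $E\|Aa^\circ-f_\rho\|_\rho^2\lesssim(1+\Delta/\lambda)\zeta^2$.

*Proof.* With $v=Sf_\rho-Ga_0$,
$$a^\circ-a_0=\varphi(G^*G)G^*v-\omega(G^*G)a_0.$$
By (3.3), the first term has $\|\cdot\|_\lambda$ norm at most $\sqrt m\|v\|_T$.

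Let $G_l=G$ for even $l$ and $G_l=G^*$ for odd $l$. Put $P_1=I$ and $P_l=G_1\cdots G_{l-1}$, so that $P_lP_l^*=(G^*G)^{l-1}$. Iterating $Sh_l=Se_l+G_lSh_{l+1}$ gives
$$a_0=\sum_{l=1}^{2m-1}P_lSe_l+P_{2m}Sh_{2m}.$$
For $1\le l\le2m$ and $t\ge0$ we have $(t+\lambda)\omega(t)^2t^{l-1}\le\lambda^l$. Hence
$$\|a^\circ-a_0\|_\lambda\le\sqrt m\|v\|_T+\sum_{l=1}^{2m-1}\lambda^{l/2}\|Se_l\|_T+\lambda^m\|Sh_{2m}\|_T.$$
The last term has root mean square $\lambda^m\|h_{2m}\|_\mu\lesssim\lambda^r$. Together with (3.4) and Proposition 9, this proves the first claim.

It follows that $[\![\|S(Aa^\circ-f_\rho)\|_T]\!]\lesssim\zeta$. For the labels $Sf_\rho$ we have $Q\le\|v\|_T^2+\lambda\|a_0\|_T^2$, so $[\![\sqrt Q]\!]\lesssim\zeta+\sqrt\lambda$. Since $\sqrt\lambda/(\lambda T)\le T^{-1/2}$, Lemma 11 gives $[\![\|Aa^\circ-f_\rho\|_\mu]\!]\lesssim\zeta$. By (3.4), also $[\![\|A(a^\circ-a_0)\|_\mu]\!]\lesssim\zeta$. Apply (3.2) to $a^\circ-a_0$, and then (3.4) again. ∎

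**Proposition 13.** We have $E\|Aa^\epsilon\|_\rho^2\lesssim V$. Moreover, $E\|a^\epsilon\|_\lambda^2\lesssim1/(\lambda T)$ under (U), and $E\|a^\epsilon\|_\lambda^2\lesssim V$ under (C).

*Proof.* Given the inputs, the $\epsilon_t$ are independent and centered. Under (U), (3.3) gives
$$E\|a^\epsilon\|_\lambda^2\le\frac{m^2}\lambda E\|G^*\epsilon\|_T^2\le\frac{m^2\kappa^2M^2}{\lambda T}.$$
Apply Lemma 11 with labels $\epsilon$ and $f=0$. Since $EQ\le M^2$, we get $E\|Aa^\epsilon\|_\mu^2\lesssim1/(\lambda T)$. Now use (3.2).

Under (C), $E\|a^\epsilon\|_\lambda^2\le m^2M^2E\hat N/T\lesssim V$ by Lemma 10. Put $k_x=\frac1T(K(x,x_t))_t$ and $\ell(x)=k_x^\top H^{-1}k_x$. Then $\sum_i\ell(x_i)=\hat N$. By (3.3), the conditional variance of $Aa^\epsilon(x)$ is at most $mM^2\ell(x)$. Applying (3.1) to $F(x)=H^{-1/2}k_x$ gives
$$\int\ell\,d\rho_X\le\int\ell\,d\mu+\frac{\kappa^2\Delta}{\lambda T}.$$

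Replace $x_i$ by an independent copy $x_i'$, and mark the new quantities with primes. We have $\|G-G'\|\le3\kappa/\sqrt T\le3\kappa\sqrt\lambda$ and $|k_x-k_x'|\le2\kappa/T$. The formula $\sqrt{\ell(x)}=\sup_b|k_x\cdot b|/|H^{1/2}b|$ then yields
$$\sqrt{\ell(x)}\le(1+3\kappa)\sqrt{\ell'(x)}+2\kappa/\sqrt T.$$
Take $x=x_i'$. Since $\ell'(x_i')$ has the law of $\ell(x_i)$, averaging over $i$ gives $E\int\ell\,d\mu\lesssim(E\hat N+1)/T$. Lemma 10 completes the proof. ∎

**Proof of the upper bounds in Theorems 3 and 4.** Add Propositions 12 and 13, noting that $(1+\Delta/\lambda)/T\le V$. For Theorem 4, substitute the stated $\lambda$. ∎

### 3.4 Lower Bounds

The examples for Theorems 3, 4 and 7 use finite spaces with the discrete metric, kernels with $|K|\le1$, and i.i.d. inputs from $\mu$. The kernel condition then holds with $\kappa=3$. The drift is at most the total variation distance, and kernels of rank at most three satisfy the capacity bound. Outputs are noiseless unless stated otherwise. We may assume $\Delta\le1/20$, since dividing $\Delta$ by $20$ changes the right sides of (2.3) and (2.4) only by constant factors.

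**Example A.** Given $0<t\le1$, let $n$ be the largest power of two not exceeding $t^{-\gamma}$. Let $\mu=\rho_X$ be uniform on $n$ points, and let $K$ be $\sqrt{nt}$ times a Hadamard matrix. Then $L=tI$ and $\mathcal N(\lambda)\le n(t/\lambda)^\gamma\le\lambda^{-\gamma}$.

Give $f_\rho$ the values $\pm\sqrt{n/T}$ with independent uniform signs, and add standard normal noise. With probability at least $1/2$, a given point is sampled at most $2T/n$ times. On this event, every test of its sign errs with probability at least $P(N(0,1)>\sqrt2)$. So every estimator has average risk $\gtrsim n/T$.

**Example B.** Let $X=\{0,1,2\}$, $\mu=(\frac12,\frac12,0)$ and $\rho_X=(w,w,\delta)$, where $0<\delta\le1/20$ and $w=(1-\delta)/2$. The drift is at most $\delta$. For $0\le\eta\le1$ take
$$K=\begin{pmatrix}1&0&1\\0&\sqrt\eta&1\\0&1&0\end{pmatrix},\qquad\text{so that}\qquad\tilde K=\begin{pmatrix}w+\delta&\delta&0\\\delta&w\eta+\delta&w\sqrt\eta\\0&w\sqrt\eta&w\end{pmatrix}.$$
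The solution of $L_Kh=f$ is given by
$$wh(1)=f(2),\qquad\delta h(2)=f(1)-\sqrt\eta f(2),\qquad wh(0)=f(0)-\delta h(2).$$
If $\eta\le\delta$, this gives $\|h\|_\rho^2\lesssim\|f\|_\rho^2/\delta$, so $L\succeq c\delta I$. Hence, for some $c_r>0$,
$$\text{if }\eta\le\delta,\text{ every }f\text{ with }\|f\|_\rho\le c_r\delta^r\text{ satisfies (2.2)}.\tag{3.5}$$

**Proof of the lower bound in Theorem 4.** In Example A take $t=T^{-1/(2r+\gamma)}$. Then $n/T\le t^{2r}$, so (2.2) holds, and the risk is $\gtrsim T^{-2r/(2r+\gamma)}$.

In Example B take $\eta=0$ and $\delta=\Delta$. The functions $\pm c_r\Delta^{r-1/2}1_{\{2\}}$ satisfy (2.2) and produce identical samples. This gives the lower bound $\Delta^{2r}$.

It remains to obtain $\Delta^2$. Let $\mathcal V$ consist of the vectors $v\in\{0,1\}^{4T}$ with $v_{2l-1}+v_{2l}=1$ for all $l$. On $X=\{1,\dots,4T\}\cup\mathcal V$ define
$$K(i,j)=1,\qquad K(i,v)=v_i,\qquad K(v,\cdot)=0.$$
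Let $\mu$ be uniform on $\{1,\dots,4T\}$. For $v\in\mathcal V$ take $\rho_X=(1-\Delta)\mu+\Delta\delta_v$ and $f_\rho=L^{\lceil r\rceil}1$. Here $\|L\|\le1$ and $L$ has rank at most two, so the problem belongs to the class.

Since $\tilde K(i,j)=1-\Delta+\Delta v_iv_j$, on $\{1,\dots,4T\}$ we have
$$L(c+c'v)=(1-\Delta)^2(c+c'/2)+\tfrac12\Delta(1-\Delta)(c+c')v.$$
Thus $f_\rho(i)=c_1+c_2v_i$, where $c_1,c_2$ do not depend on $v$ and $c_2\gtrsim\Delta$. Draw $v$ uniformly. At least half of the $2T$ pairs contain no sample point, and their values remain uniform given the data. The average risk is therefore at least $(1-\Delta)c_2^2/8\gtrsim\Delta^2$. ∎

**Proof of the lower bound in Theorem 3.** Theorem 4 supplies the term $\Delta^{2\bar r}$. The others are obtained in four steps.

*Step 1.* On a one-point space take $K=\sqrt t$ and $f_\rho=t^r$. The error is $\omega(t)t^r$. Choosing $t=\lambda$ or $t=1$ gives risk $\gtrsim\lambda^{2\min\{r,m\}}$. This settles the theorem when $\lambda$ exceeds a fixed constant, so we may assume $\lambda$ is small.

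*Step 2.* In Example A take $t=D\lambda\le1$, with $D$ a large constant. The functions there satisfy (2.2) with exponent $1/2$ and $R^2=n/(TD\lambda)$. By homogeneity and Proposition 12, $E\|Aa^\circ-f_\rho\|_\rho^2\lesssim n/(DT)$. The total average risk is $\gtrsim n/T$. For large $D$ it follows that $E\|Aa^\epsilon\|_\rho^2\gtrsim n/T\gtrsim\lambda^{-\gamma}/T$. This is the risk at $f_\rho=0$, which belongs to every regularity class.

*Step 3.* Suppose $\lambda<\Delta$, and use Example B with $\eta=\lambda$ and $\delta=\Delta$. Let $q$ be the fraction of inputs equal to $1$, and $\bar y$ their mean output. The matrix $G$ is block diagonal, and the block of these inputs has singular value $q\sqrt\lambda$. Hence
$$f_{z,\lambda}(2)=\lambda^{-1/2}f_{z,\lambda}(1)=\lambda^{-1/2}\big[1-(1+q^2)^{-m}\big]\bar y.$$
With probability at least $1/2$ we have $q\ge1/2$, and then the bracket is at least $1/5$. Taking $f_\rho=0$ with standard normal noise gives risk $\gtrsim\Delta/(\lambda T)$.

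Next we find an admissible $f_\rho$ with $f_\rho(1)\gtrsim\Delta^{\bar r}$ and $0\le f_\rho(2)\le\sqrt\lambda f_\rho(1)$. For $r\le1$ take $c_r\Delta^r1_{\{1\}}$, using (3.5).

For $r>1$ let $\phi>0$ be the normalized Perron eigenfunction of $L$. Its eigenvalue $\nu$ lies in $[w(w+\Delta),1]$. The last two rows of $L\phi=\nu\phi$ give $\phi(1)\ge w\Delta\phi(0)$ and $\phi(2)\le\sqrt\lambda\phi(1)$. Since $\max\phi\ge1$, we get $\phi(1)\ge w\Delta$. Take $f_\rho=\nu^r\phi$.

In either case, without noise and for $q\ge1/2$, the error at the point $2$ is at least $f_\rho(1)/(10\sqrt\lambda)$. The risk is thus $\gtrsim\Delta^{2\bar r+1}/\lambda$.

*Step 4.* Under (U), take $X=\{0,1,2\}$, $K(x,u)=1_{\{x\ne0\}}$, $\mu=(1-\lambda,\lambda,0)$ and $\rho_X=(1-\lambda-\Delta,\lambda,\Delta)$. Let $f_\rho=0$, with noise of variance $1/\lambda$ at the point $1$ only. Then $f_{z,\lambda}(1)=f_{z,\lambda}(2)=(1-\omega(q))\bar y$, and
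$$Ef_{z,\lambda}(1)^2\ge\frac1{\lambda T}E\frac q{(\lambda+q)^2}=\frac1TE\big[(\lambda+q)^{-2}\mid x_1=1\big]\ge\frac1{9\lambda^2T}.$$
The last step is Jensen's inequality with $E[q\mid x_1=1]\le2\lambda$. The risk is at least $(\lambda+\Delta)/(9\lambda^2T)=V/9$.

The right side of (2.3) has order $\lambda^{2\min\{r,m\}}+\Delta^{2\bar r}+\lambda^{-\gamma}/T$ when $\Delta\le\lambda$, and order $\Delta^{2\bar r+1}/\lambda+V$ otherwise. All these terms have been obtained. ∎

**Proof of Theorem 6.** For $t\ge1$ let $u_t=4^{-t}$ and $v_t=1+4^{-t}$. Put $X_0=\{0,u_1,u_2,\dots\}$ and $X=X_0\cup\{1,v_1,v_2,\dots\}$. The kernel
$$K(x,u)=1_{X_0}(x)1_{X_0}(u)+\sum_t4^{-t}1_{\{u_t\}}(x)1_{\{v_t\}}(u)$$
is Lipschitz on $X\times X$. Let $\rho_X$ give mass $1/2$ to $0$, mass $16^{-t^2}$ to $u_t$, mass $4^{-t}$ to $v_t$, and the remaining mass to $1$. The marginals $\rho_X^{(t)}=\rho_X+\frac12(\delta_{u_t}-\delta_0)$ converge exponentially.

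We have $L_K1_{X_0}=\rho_X(X_0)1_{X_0}$ and $L_K1_{\{v_t\}}=16^{-t}1_{\{u_t\}}$. So $1_{X_0}$ is in the range of $L^{1/2}$, and $\|L^{-1/2}1_{\{u_t\}}\|_\rho\le8^t$. For $0<r<1/2$, Hölder's inequality in the spectral expansion gives
$$\|L^{-r}1_{\{u_t\}}\|_\rho\le4^{-(1-2r)t^2}8^{2rt},$$
which is summable in $t$. Hence $1_{\{0\}}=1_{X_0}-\sum_t1_{\{u_t\}}$ is in the range of $L^r$. The point $0$ is never sampled, so the noiseless problems $f_\rho=\pm1_{\{0\}}$ produce identical data. One of the two risks is at least $\rho_X(\{0\})=1/2$. ∎

### 3.5 Unknown Drift

The projection (2.5) is nonlinear, so we need a norm comparison that is uniform over coefficients. We use the matrix Chernoff inequality [17, Theorem 1.1] in the following form. Let $Y$ be a sum of independent positive semi-definite $n\times n$ matrices of norm at most $D$, and let $\eta>0$. With probability at least $1-2ne^{-\eta/(12D)}$,
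$$\tfrac12(EY+\eta)\preceq Y+\eta\preceq\tfrac32(EY+\eta).\tag{3.6}$$
To obtain this form, split $\eta I$ into deterministic summands of norm at most $D$ and conjugate by $(EY+\eta)^{-1/2}$.

Let $W=\operatorname{span}\{\psi_j:\sigma_j^2>\tau\}$, with the norm $\|\cdot\|_\rho$.

**Lemma 14.** On an event $\Omega$ of probability at least $1-CTe^{-c\lambda T}$,
$$\|Ab\|_\mu^2\le8\|b\|_\lambda^2\quad(b\in\mathbb R^T),\qquad\|Sv\|_T\le3\kappa\|v\|_\rho\quad(v\in W).$$

*Proof.* We use the classical ghost sample argument. Let $\mathbf x'$ be an independent copy of the inputs, with sampling operator $S'$. Given $\mathbf x$, apply (3.6) to $\sum_tk_{x_t'}k_{x_t'}^\top$, with $D=\kappa^2/T$ and $\eta=\lambda$. This gives
$$\|Ab\|_\mu^2\le2\big(\|S'Ab\|_T^2+\lambda\|b\|_T^2\big).$$

Next generate $(\mathbf x,\mathbf x')$ by drawing two points from each $\rho_X^{(t)}$ and swapping them by independent fair coins. Condition on the $2T$ points. Let $\tilde k_x\in\mathbb R^{2T}$ list the values $K(x,u)/T$ at these points $u$. The matrix $Y=\sum_t\tilde k_{x_t}\tilde k_{x_t}^\top$ has independent summands of norm at most $2\kappa^2/T$. Its conditional mean is $(Y+Y')/2$, where $Y'$ is formed from $\mathbf x'$. By (3.6), $Y'+\lambda\preceq4(Y+\lambda)$. Testing on vectors supported on the coordinates belonging to $\mathbf x$ gives $\|S'Ab\|_T^2+\lambda\|b\|_T^2\le4\|b\|_\lambda^2$. This proves the first claim.

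For $v\in W$ we have $\|v\|_{C^s}\le\kappa\tau^{-1/2}\|v\|_\rho$, so $\|v\|_\mu^2\le2\kappa^2\|v\|_\rho^2$ by (3.1). Also $\dim W\le\kappa^2/\tau\le\kappa^2T$. Apply (3.6) to $S^*S$ on $W$, with $D=\kappa^2/(\tau T)$ and $\eta=1$. ∎

**Proof of Theorem 7.** *Upper bounds.* Let $r'$ be the true exponent, with $r'=r$ in part (i). Apply Sections 3.1–3.3 with exponent $r'$. Put
$$p=\bar r-\tfrac12,\qquad p'=\min\{r',1\}-\tfrac12,\qquad\Gamma=\lambda^r+\Delta^{p'+1/2}.$$
Propositions 12 and 13 give $E\|a-a_0\|_\lambda^2\lesssim\Gamma^2$. Under (C), where $r'=r$, this uses $\Delta/(\lambda T)\le\Delta\lambda^{2r-1}\le\tau^{2r}$.

Work on $\Omega$. By (3.2),
$$\|Ab\|_\rho^2\le8\|b\|_\lambda^2+\kappa^2\Delta\|b\|_T^2\le9\kappa^2\|b\|_\tau^2.\tag{3.7}$$
Let $\Lambda$ be $L_K^*L_K$ restricted to $W$. Since $\langle b,\sigma_jS\psi_j\rangle_T=\langle Ab,\phi_j\rangle_\rho$, (3.7) gives $\|(G^*G+\tau)^{-1/2}S\Lambda^{1/2}\|\le3\kappa$. We also have $\|S|_W\|\le3\kappa$. The three lines theorem therefore gives
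$$\|(G^*G+\tau)^{-p'}S\Lambda^{p'}\|\le3\kappa.$$

Now $\|\Lambda^{-p'}h_1\|_\rho\le\kappa^{2m-2}$, so $v=(G^*G+\tau)^{-p'}a_0$ satisfies $\|v\|_T\le3\kappa^{2m-1}$. Since $\|H^{p'-p}\|\le2\kappa$, the vector $a^*=H^{p'}v$ is feasible in (2.5). For $t\ge0$,
$$\sqrt{t+\tau}\,\big[(t+\tau)^{p'}-(t+\lambda)^{p'}\big]\le(\tau-\lambda)\tau^{p'-1/2}\le\Delta^{p'+1/2}.$$
Hence $\|a^*-a_0\|_\tau\lesssim\Gamma$.

Put $b=\hat a-a^*$. Projection onto a closed convex set is nonexpansive, so $\|b\|_\lambda\le\|a-a^*\|_\lambda$. Thus $E1_\Omega\|b\|_\lambda^2\lesssim\Gamma^2$. Both $\hat a$ and $a^*$ are feasible, so $\|H^{-p}b\|_T\le2B$. The scalar inequality $1\le t/\eta+(\eta/t)^{2p}$ gives
$$\|b\|_T^2\le\|b\|_\lambda^2/\eta+4B^2\eta^{2p}.$$
Choose $\eta=\Gamma^{1/\bar r}$. Write $\hat f_z-f_\rho=Ab+A(a^*-a_0)+(Aa_0-f_\rho)$. Then (3.7) and (3.4) yield
$$E1_\Omega\|\hat f_z-f_\rho\|_\rho^2\lesssim\Gamma^2+\Delta\,\Gamma^{2-1/\bar r}.\tag{3.8}$$

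Off $\Omega$, feasibility gives $\|\hat f_z-f_\rho\|_\infty\lesssim1$. Since $2r+\gamma>1$, $\lambda T$ is a positive power of $T$. Hence $P(\Omega^c)\lesssim1/T\le\Gamma^2$.

In part (i), $\Delta\le\Gamma^{1/\bar r}$, so the risk is $\lesssim\Gamma^2$, which is the order (2.4). In part (ii), $\Gamma\asymp\Delta^{r'}$, and (3.8) has order $\Delta^{2r'+1-r'/r}$.

*Lower bound in (ii).* We use a two-point constrained risk argument, in the spirit of [18]. Put $\eta=\Delta^{r'/r}\le\Delta$ and $\delta_1=T^{-1/(2r+1)}$. The condition on $\beta$ gives $\delta_1=o(\eta)$. Consider two instances of Example B with this same $\eta$.

The first has $\delta=\delta_1$ and regression function
$$f=c\,\eta^{r-1}L1_{\{1\}}=c\,\eta^{r-1}w\,\big(\delta_1,\ w\eta+\delta_1,\ w\sqrt\eta\big),\qquad c=\min\{1,c_{r'}\}.$$
Since $\langle L1_{\{1\}},1_{\{1\}}\rangle_\rho\le\eta$ and $0<2-2r<1$, Hölder's inequality gives $\|L^{1-r}1_{\{1\}}\|_\rho\le\eta^{1-r}$. So this problem lies in $\mathcal P(r,\delta_1)$.

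The second has $\delta=\Delta$ and regression function $f1_{\{0,1\}}$. This function is bounded by $c\eta^r=c\Delta^{r'}$. By (3.5), the problem lies in $\mathcal P(r',\Delta)$.

The two problems have the same kernel and the same sample law. Property (i), applied to the first, gives
$$E|\hat f(2)-f(2)|^2=O(\delta_1^{2r-1})=o(\eta^{2r-1}).$$
Since $f(2)^2\asymp\eta^{2r-1}$, we get $E\hat f(2)^2\gtrsim\eta^{2r-1}$ for large $T$. In the second problem, the point $2$ has mass $\Delta$ and regression value $0$. The risk there is $\gtrsim\Delta\eta^{2r-1}=\Delta^{2r'+1-r'/r}$. ∎

## 4. Discussion

The results describe the worst-case behavior of coefficient regularization under non-identical sampling, without logarithmic factors and without a trace class assumption on $L_K$.

- Drift costs nothing in order as long as $\Delta^{\bar r}\lesssim T^{-r/(2r+\gamma)}$. Exponential convergence of the marginals is therefore much more than is needed.
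- Iteration removes the saturation in $\lambda$ at $r=1$. The saturation in $\Delta$ at $r=1$ affects every estimator that does not know $\rho_X$.
- Unknown drift causes no loss in order when $r$ and the other class parameters are known. When $r$ is also unknown, a polynomial loss is unavoidable.

Except in Theorem 6, the lower bounds are worst-case statements in which the space, kernel and distribution may depend on $T$, $\lambda$ and $\Delta$. A particular kernel may admit faster rates.
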